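# THE PRICE OF CONVERGENCE IN DIAGONAL GLOBAL OPTIMIZATION USING THE FIRST DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Diagonal methods minimize a function over an $N$-dimensional box by repeatedly splitting the subbox with the best characteristic, computed along one main diagonal. We show that the convergence theorems of Sergeyev (1999, for $N\ge2$) and of Sergeyev and Kvasov (2015, for $N\ge3$) fail, for all parameter values, on strongly convex quadratics with a boundary minimizer. We then find the cost of repairing them. Keep either partitioning scheme and let the characteristic depend arbitrarily on the restriction of the objective to the diagonal. Require convergence, however ties are broken, for all objectives with given bounds on the gradient and its Lipschitz constant. For fixed $N\ge2$, the optimal worst-case number of split boxes containing no $\varepsilon$-optimal point has order $\varepsilon^{-N}$ if the characteristic ignores the position of the box, and $\varepsilon^{-\max\{N/2,\,N-2\}}$ if it may use it. Both orders are attained without derivatives. A reorientation of the diagonals reduces both to $\varepsilon^{-N/2}$.

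## 1. INTRODUCTION

We study the problem

$$f^*=\min\{f(x):x\in D\},\qquad D=[0,1]^N,\quad N\ge2, \tag{1.1}$$

for objectives in the class $F(K)$ defined by

$$\|f\|:=\max\Big\{\max_{x\in D}|\nabla f(x)|,\ \sup_{x\ne y}\frac{|\nabla f(x)-\nabla f(y)|}{|x-y|}\Big\}\le K. \tag{1.2}$$

Here $|\cdot|$ is the Euclidean norm. The number of local extrema is not restricted.

Sergeyev [1] extended one-dimensional methods using derivatives to (1.1) within the diagonal approach of Pintér [2]. Each hyperinterval (box) receives a characteristic computed from the values and directional derivatives of $f$ at the ends of one main diagonal, and the box with the smallest characteristic is bisected. The algorithm SmoothD of Sergeyev and Kvasov [3] combines this idea with the non-redundant trisection of [4]. The Theorem of [1] and Theorem 1 of [3] assert that, for sufficiently large parameters, the trial points accumulate only at global minimizers.

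Both assertions fail when the minimizer lies on the boundary. Estimate (6.3) of [1] omits the linear term of Taylor's formula, which is justified at a stationary point, and [3] refers to a general theory for its proof. One might hope that a better characteristic would restore convergence while keeping the advantage of a Lipschitz gradient. We determine how far this is possible.

Call an iteration *$\varepsilon$-wasted* if it splits a box on which $f>f^*+\varepsilon$. Among all diagonal characteristics that converge on $F(K)$ however ties are broken, the optimal worst-case number of such iterations has the following order, for fixed $N$ and $K$.

| Partitioning scheme | Position of the box not used | Position may be used |
|---|---|---|
| Bisection [1] or trisection [3, 4] | $\varepsilon^{-N}$ | $\varepsilon^{-\max\{N/2,\,N-2\}}$ |
| Outward scheme (Sect. 2) | $\varepsilon^{-N/2}$ | $\varepsilon^{-N/2}$ |

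The order $\varepsilon^{-N}$ is that of a grid search for merely Lipschitz functions. The loss is not confined to boundary minimizers. On the two published schemes, a convergent extension of a one-dimensional method wastes at least of order $\varepsilon^{-N/2}$ iterations even on a small multiple of $|x-x^*|^2$ with $x^*$ in the interior. On the outward scheme $O(\log(1/\varepsilon))$ wasted iterations suffice.

The best worst-case error of arbitrary deterministic methods after $k$ trials is known to have order $k^{-2/N}$ (see [5]). The proof hides a bump between trial points, a device we also use, but it cannot detect the losses above. Work on the cluster problem [6, 7] counts the boxes retained by a bounding rule of a given order. Bachoc, Cesari and Gerchinovitz [8] prove lower bounds for individual Lipschitz functions when the algorithm must certify its error. Our lower bounds require neither a bounding property nor a certificate, and the characteristic need not be continuous or monotone. Our upper bounds adapt an idea of Dym [9], who obtains second-order estimates without derivatives by sampling boundary boxes on the boundary. Methods that bound $f$ using the full gradient, such as [10, 11], lie outside the class studied here.

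Sect. 2 defines the schemes and characteristics. Sect. 3 gives the counterexamples. Sect. 4 derives a comparison principle from convergence alone, and Sect. 5 turns it into lower bounds. Matching upper bounds are proved in Sect. 6. Sect. 7 contains concluding remarks.

## 2. PARTITIONING SCHEMES AND CHARACTERISTICS

A *scheme* is an infinite tree of boxes with root $D$ at level $0$. Every box of level $\ell$ is cut into $q_\ell\in\{2,3\}$ equal children, orthogonally to the first of its longest edges. Each box $B$ has a main diagonal $\operatorname{diag}B=[a_B,b_B]$, chosen arbitrarily in advance. Its length is denoted by $d_B$, or by $d_\ell$ on level $\ell$.

The boxes of one level form a uniform grid. By induction, the edges of a box differ by a factor of at most $3$, so they lie between $\sigma d_B$ and $d_B$, where $\sigma=1/(3\sqrt N)$. Also $d_\ell/3\le d_{\ell+1}<d_\ell$, and the longest edge is at least halved in $N$ levels. We write $B^\circ$ for the interior of $B$ **relative to $D$**, and put

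$$\Delta(B)=\min_B f-f^*,\qquad f_B(\tau)=f\big(a_B+\tau(b_B-a_B)\big),\quad 0\le\tau\le1.$$

The constants $c,c_0,C,C_0,C_1$ are positive and depend only on $N$.

Three schemes are of special interest.

- **Bisection** [1]. Here $q_\ell=2$, and $a_B,b_B$ are the lower and upper vertices of $B$.
- **Trisection** [3, 4]. Here $q_\ell=3$, and $D$ has the same diagonal as in bisection. The children of a box with diagonal $[a,b]$ have diagonals $[a,v]$, $[u,v]$, $[u,b]$, where $u$ and $v$ are obtained by moving $a$ and $b$ two thirds of the way along the cut edges. By induction, the coordinates of $a_B$ are even multiples, and those of $b_B$ odd multiples, of the corresponding edge lengths.
- **The outward scheme.** The first $N$ levels are bisections. Each of the resulting $2^N$ cubes is then partitioned by a scaled and reflected copy of one of the two schemes above, with $a$ at the vertex of $D$ and $b$ at the centre of $D$.

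In bisection and trisection, each end of the diagonal of a box is an end of the diagonal of one of its children. Moreover,

$$B\text{ meets }\{x_i=0\}\Rightarrow a_B\in\{x_i=0\},\qquad B\text{ meets }\{x_j=1\}\Rightarrow b_B\in\{x_j=1\}. \tag{2.1}$$

A box is called *skew* if $a_B$ and $b_B$ lie on two non-parallel facets of $D$. Such a box meets the intersection of these facets, but its diagonal does not. By (2.1), a box of bisection or trisection is skew exactly when it meets

$$E=\bigcup_{i\ne j}\{x\in D: x_i=0,\ x_j=1\}.$$

The outward scheme has no skew boxes on levels $\ell\ge N$.

A *diagonal characteristic* is any rule

$$R(B;f)=\Phi(B,f_B) \tag{2.2}$$

with values in a totally ordered set. It is *univariate* if it depends on $B$ only through $d_B$ and $f_B$. Formula (2.1) of [1] is a special case of (2.2), and a one-dimensional characteristic applied along the diagonal is univariate.

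A *run* starts from the partition $\{D\}$ and never stops. At each iteration it splits a box of the current partition with the smallest characteristic. As in [1], ties may be broken in any way. The *trial points* are the ends of the diagonals of all created boxes, and the *record* is the smallest value of $f$ at the trial points obtained so far.

We call $R$ *reliable on $F(K)$* if, for every $f\in F(K)$ and every run, at least one global minimizer is a limit point of the trial points. For each objective, this asks less than the conclusions of [1, 3].

**Remark 1.** Breaking ties by a fixed ordering of all boxes is covered by (2.2), using lexicographically ordered pairs as values. The adaptive estimates in [1, 3] have the form $\mu=r\max\{\ldots,\xi\}$, where the omitted terms do not exceed the Lipschitz constant of $\nabla f$. On $F(\xi)$ they equal the constant $r\xi$. Hence our lower bounds also apply to characteristics using such estimates, with $K$ replaced by $\min\{K,\xi\}$.

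## 3. FAILURE ON CONVEX QUADRATIC FUNCTIONS

Let $d=d_B$, and let $f'$ denote the derivative in the direction $b-a$. The characteristic of [1] is the minimum of $f(a)$, $f(b)$ and the common value of the parabolas

$$f(a)+f'(a)y-\tfrac12\mu y^2,\qquad f(b)+f'(b)(y-d)-\tfrac12\mu(y-d)^2$$

at their intersection. If $f$ is a convex quadratic with second derivative $\beta$ along the diagonal, they intersect at $y=d/2$. Thus

$$R=\min\Big\{f(a),\ f(b),\ f\Big(\frac{a+b}2\Big)-\frac{(\mu+\beta)d^2}{8}\Big\}. \tag{3.1}$$

The characteristic of SmoothD never exceeds $\min\{f(a),f(b)\}$. It equals this number unless the two slopes computed in Step 2.1 of [3] have opposite signs. For a quadratic these slopes are

$$f'(b)+\tfrac14(\mu-\beta)d,\qquad f'(b)-\tfrac14(\mu+3\beta)d. \tag{3.2}$$

In both algorithms $\mu$ stays bounded during the search.

**Theorem 1.** *Let $N\ge3$ and*

$$f(x)=x_1+2(1-x_2)+x_1^2+(1-x_2)^2+\big(x_3-\tfrac15+3x_1\big)^2+\sum_{i>3}\big(x_i-\tfrac15\big)^2 .$$

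*For all parameter values and any tie-breaking rule, the unique minimizer of this strongly convex function is not a limit point of the algorithm of [1] or of SmoothD. For $N=2$ the algorithm of [1] fails in the same way on $f(x)=x_1+x_1^2+(x_2-\frac15)^2$.*

**Proof.** Let $N\ge3$. The minimizer is $x^*=(0,1,\frac15,\ldots,\frac15)$, and $\nabla f(x^*)=(1,-2,0,\ldots,0)$. Take $q=2$ for bisection and $q=3$ for trisection. Since

$$\tfrac15=0.00110011\ldots_2=0.01210121\ldots_3,$$

there are arbitrarily large $n$ for which the $n$-th base-$q$ digit of $\frac15$ is $q-1$. For such $n$ put $h=q^{-n}$. Let $A$ be the box containing $x^*$ whose first three edges have length $h$ and whose other edges have length $qh$. Then $x^*\in A^\circ$. The parent of $A$ is cut orthogonally to the third axis, and $A$ is its last child. Let $A'$ be its first child.

By (2.1), the first two coordinates of $a_A$ are $(0,1-h)$ and those of $b_A$ are $(h,1)$. The values of $f$ at $a_A$, at the midpoint and at $b_A$ are therefore $2h$, $\frac32h$ and $h$, up to $O(h^2)$. Also $f'(b_A)\le-1/(4\sqrt N)$ for small $h$. Fix $n$ large enough in terms of the bound on $\mu$. By (3.1) and (3.2), the characteristic of $A$ is then always $f(b_A)$.

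The points $b_{A'}$ and $b_A$ differ only in the third coordinate, which is smaller for $b_{A'}$. At both points $x_3-\frac15+3x_1\ge-qh+3h\ge0$. Hence $f(b_{A'})<f(b_A)$.

If $A$ is ever created, then from that moment $b_{A'}$ is an end of the diagonal of some box of the partition. That box has characteristic at most $f(b_{A'})$. So $A$ is never split, and $A^\circ$ contains only finitely many trial points.

For $N=2$ take $h=2^{-n}$ with $n\equiv2\pmod4$ large. The square of side $h$ containing $x^*=(0,\frac15)$ is $A=[0,h]\times[\frac15-\frac45h,\frac15+\frac15h]$, and its sibling $A'$ lies above it. By (3.1), the characteristic of $A$ is $f(a_A)=16h^2/25$, whereas $f(a_{A'})=h^2/25$. The same argument applies. ∎

In the planar example $A$ is not skew, so there the fault lies in formula (3.1). We show next that skew boxes are an obstacle for every formula.

## 4. COMPARISON OF CHARACTERISTICS

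Throughout this section the scheme is arbitrary and $R$ is reliable on $F(K)$.

A *branch* is a sequence $Y=(Y_1,Y_2,\ldots)$ in which $Y_1$ is a child of $D$ and $Y_{j+1}$ is a child of $Y_j$. It shrinks to a point, called its limit. Its *trace* $\operatorname{tr}Y$ is the compact set consisting of this limit and all the diagonals $\operatorname{diag}Y_j$.

**Lemma 1.** *Let $\|g\|<K$, let $Y$ be a branch, and let $A\ne D$ be a box not in $Y$. If $g$ has a global minimizer $x\in A^\circ\setminus(\operatorname{diag}A\cup\operatorname{tr}Y)$, then $R(A;g)<R(Y_j;g)$ for some $j$.*

**Proof.** Subtract from $g$ a small nonnegative smooth bump that is positive at $x$ and whose support in $D$ lies in $A^\circ\setminus(\operatorname{diag}A\cup\operatorname{tr}Y)$. The new function $g_1$ belongs to $F(K)$ and has all its global minimizers in $A^\circ$. It has the same characteristics as $g$ on $A$ and on every $Y_j$.

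Suppose that $R(Y_j;g)\le R(A;g)$ for all $j$. Run the method on $g_1$, breaking ties against $A$. After the first iteration the partition always contains some $Y_j$, so $A$ is never split. Then $A^\circ$ contains only finitely many trial points, contrary to reliability. ∎

Let $H=\{x_1=1/q_0\}$ be a hyperplane of the first cut.

**Lemma 2.** *There is $\rho=\rho(N)>0$ with the following property. For every branch $Y$, box $A$ and point $x$, some $z\in H\cap D$ is at distance greater than $2\rho$ from $\operatorname{tr}Y\cup\operatorname{diag}A\cup\{x\}$.*

**Proof.** Fix a unit segment $S\subset H\cap D$. The unit direction of any diagonal has first coordinate at least $\sigma$ in absolute value. So the part of a diagonal within $2\rho$ of $H$ has length at most $4\rho/\sigma$, and the points of $S$ within $2\rho$ of this diagonal have measure at most $4\rho/\sigma+4\rho$.

Choose $m=O(\log(1/\rho))$ with $d_m\le\rho$. The trace is covered by $m-1$ diagonals and the box $Y_m$. The excluded part of $S$ thus has measure at most $m(4\rho/\sigma+4\rho)+9\rho$, which is less than $1$ for small $\rho$. ∎

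Fix a smooth function $\psi$ with $0\le\psi\le1$ that vanishes for $|y|\le\rho$ and equals $1$ for $|y|\ge2\rho$. To *flatten $\varphi$ to the level $v$ at $z$* means to replace it by

$$\tilde\varphi(y)=v+(\varphi(y)-v)\,\psi(y-z).$$

By the product rule,

$$\|\tilde\varphi\|\le C_0\big(\|\varphi\|+\max_D|\varphi-v|\big). \tag{4.1}$$

**Proposition.** *There is $c_0>0$ with the following property. Let $f,g\in F(c_0K)$ satisfy $g^*\le f^*\le\max_D g$. Let $A\ne D$ be a box such that $g$ has a global minimizer in $A^\circ\setminus\operatorname{diag}A$. Then every branch $Y$ contains a box $Y_j$ with*

$$R(A;g)<R(Y_j;f).$$

**Proof.** Put $v=g^*$. Both $f-v$ and $g-v$ take values in $[0,2\sqrt N c_0K]$. By (4.1), we can choose $c_0$ so that flattening $f$ or $g$ to the level $v$ gives a function of norm less than $K$. The flattened function has minimum $v$.

Let $\mathbf v$ be the constant function $v$. For a branch $Z$ put

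$$\Gamma(Z)=\{t:\ t<R(Z_j;\mathbf v)\text{ for infinitely many }j\}.$$

Together with any value, this set contains all smaller ones.

**Step 1.** Let $Z,Z'$ be branches with $Z_1\ne Z_1'$. Suppose that $\|\varphi\|<K$, that $\varphi\ge v$, and that $\varphi=v$ in neighbourhoods of both limits. We claim that

$$R(Z_j;\varphi)\in\Gamma(Z)\cap\Gamma(Z')\quad\text{for all }j. \tag{4.2}$$

The set $Z_j^\circ$ contains a nonempty open set of minimizers of $\varphi$, and it does not meet $\operatorname{tr}Z'\subset Z_1'$. Lemma 1 gives $R(Z_j;\varphi)<R(Z'_i;\varphi)$ for some $i$. The same holds with $Z$ and $Z'$ interchanged.

Alternating between the branches, we obtain a strictly increasing sequence of characteristics that starts at $R(Z_j;\varphi)$. It involves infinitely many distinct boxes of each branch, and $\varphi=v$ on all but finitely many of them. This proves (4.2).

Taking $\varphi=\mathbf v$ gives $\Gamma(Z)=\Gamma(Z')$ whenever $Z_1\ne Z_1'$. Comparing with a third branch if necessary, we see that $\Gamma(Z)$ is the same set $\Gamma$ for all branches.

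**Step 2.** We show that $R(A;g)\in\Gamma$. Let $x\in A^\circ\setminus\operatorname{diag}A$ minimize $g$. By Lemma 2 we can flatten $g$ to the level $v$ at a point $z\in H\cap D$ without changing it at $x$ or on $\operatorname{diag}A$.

The point $z$ lies in two children of $D$, so it is the limit of two branches $Z,Z'$ with $Z_1\ne Z'_1$. Name them so that $A\not\subset Z_1$. Then $A$ is not in $Z$, and $x\notin\operatorname{tr}Z$. Lemma 1 and (4.2) give, for some $j$,

$$R(A;g)=R(A;\tilde g)<R(Z_j;\tilde g)\in\Gamma.$$

**Step 3.** Use Lemma 2 again to flatten $f$ to the level $v$ at a point $z$ farther than $2\rho$ from $\operatorname{tr}Y$. Let $Z$ be a branch with limit $z$. By Step 2 there is a box $Z_i$, contained in the ball of radius $\rho$ about $z$, such that

$$R(A;g)<R(Z_i;\mathbf v)=R(Z_i;\tilde f).$$

All points of $Z_i$ minimize $\tilde f$, and $Z_i$ does not meet $\operatorname{tr}Y$. By Lemma 1, $R(Z_i;\tilde f)<R(Y_j;\tilde f)=R(Y_j;f)$ for some $j$. ∎

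## 5. LOWER BOUNDS

To apply the Proposition we need functions that agree with $f$ along a diagonal but have a minimizer off it. In a skew box such a minimizer can be hidden at a depth of order $d$, rather than $d^2$.

**Lemma 3.** *Let $f\in F(\kappa)$. Let $A$ and $A'$ be boxes of one level, with diagonals of length $d$, such that $A'$ is skew and $\Delta(A)\le\kappa d$. Then there is $g\in F(C\kappa)$ with $g_{A'}=f_A$ and $g^*\le f^*-\kappa d$ that has a global minimizer in $(A')^\circ\setminus\operatorname{diag}A'$.*

**Proof.** Let $a_{A'}\in P$ and $b_{A'}\in Q$, where $P,Q$ are non-parallel facets of $D$. Let $h_P,h_Q$ be the lengths of the edges of $A'$ orthogonal to them. The functions

$$s(x)=\operatorname{dist}(x,P)/h_P,\qquad t(x)=\operatorname{dist}(x,Q)/h_Q$$

are affine and nonnegative on $D$, with gradients of length at most $1/(\sigma d)$. At the point of $\operatorname{diag}A'$ with parameter $\tau$ we have $s=\tau$ and $t=1-\tau$.

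Put $p=f_A$ and $e(\tau)=p(\tau)-(1-\tau)p(0)-\tau p(1)$. The derivative $e'$ has Lipschitz constant $\kappa d^2$ and vanishes somewhere. Hence $|e'|\le\kappa d^2$ and $|e(\tau)|\le\kappa d^2\min\{\tau,1-\tau\}$. Define

$$e_1(\tau)=(1-\tau)e(\tau),\qquad e_2(\tau)=(1-\tau)e(1-\tau),\qquad 0\le\tau\le1,$$

and extend both functions by zero for $\tau>1$. They are continuously differentiable, $|e_i(\tau)|\le\kappa d^2\tau$, $|e_i'|\le2\kappa d^2$, and $e_i'$ has Lipschitz constant $3\kappa d^2$. Also $e_1(\tau)+e_2(1-\tau)=e(\tau)$ on $[0,1]$.

Put $v=f^*-\sqrt N\kappa d$ and

$$g=v+(p(1)-v)\,s+(p(0)-v)\,t+e_1(s)+e_2(t). \tag{5.1}$$

Substitution gives $g_{A'}=p$. Since $d\le\sqrt N$ and $\Delta(A)\le\kappa d$,

$$\kappa d^2\le p(i)-v\le(2+\sqrt N)\kappa d,\qquad i=0,1.$$

The right inequality and the bounds on $e_1,e_2$ give $\|g\|\le C\kappa$. The left one gives $g\ge v$ on $D$, with equality on $P\cap Q$.

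The centre of the face $A'\cap P\cap Q$ is therefore a global minimizer. It belongs to $(A')^\circ$. It is off the diagonal because $s+t=0$ there. ∎

**Lemma 4.** *Let $f\in F(\kappa)$, let the box $B$ contain no vertex of $D$, and let $\Delta(B)\le\kappa d_B^2$. Let $A$ be $B$ or an ancestor of $B$, and put $d=d_A$. Then there is $g\in F(C\kappa)$ with $g_A=f_A$ and $g^*\le f^*-\kappa d^2$ that has a global minimizer in $A^\circ\setminus\operatorname{diag}A$.*

**Proof.** Let $x$ minimize $f$ on $B$, and write $f_i=\partial f(x)/\partial x_i$. Suppose that a step of length $\delta\in[\sigma d_B,\sigma d]$ from $x$ along the $i$-th axis, against the sign of $f_i$, stays in $D$. Then $f^*\le f(x)-\delta|f_i|+\kappa\delta^2/2$, and so

$$|f_i|\le2\kappa d/\sigma. \tag{5.2}$$

As $B$ contains no vertex of $D$, one of its sides, say the $i_0$-th, lies in $(0,1)$. Since $B$ is a grid box, (5.2) holds for $i_0$.

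Choose $y\in A$ as follows. Let $y_{i_0}$ be the midpoint of the corresponding side of $A$. For $i\ne i_0$, put $y_i=0$ if $f_i>0$ and $A$ meets $\{x_i=0\}$, and put $y_i=1$ if $f_i<0$ and $A$ meets $\{x_i=1\}$. In these cases $f_i(y_i-x_i)\le0$. In all other cases (5.2) holds, and we place $y_i$ at one quarter of the side. Taylor's formula gives

$$f(y)\le f^*+C_1\kappa d^2,\qquad C_1=\tfrac32+2N/\sigma.$$

Rescale the coordinates so that $a_A=(0,\ldots,0)$ and $b_A=(1,\ldots,1)$. Then $y$ has coordinate $\frac12$ at $i_0$, and its other coordinates belong to $\{0,\frac14,\frac34,1\}$. On the ball of radius $\sigma d/10$ about $y$, the rescaled coordinates differ from those of $y$ by at most $\frac1{10}$. This ball therefore misses the diagonal, and its intersection with $D$ lies in $A^\circ$.

Subtract from $f$ a standard smooth bump supported in this ball, with height $(C_1+1)\kappa d^2$ at $y$. The resulting function has all the required properties. ∎

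**Theorem 2.** *There is $c=c(N)>0$ with the following property. For any scheme, let $R$ be a diagonal characteristic reliable on $F(K)$, and let $f\in F(cK)$. Then every run on $f$ splits every box $B$ that satisfies one of these conditions:*

*(i) $B$ contains no vertex of $D$, and $\Delta(B)\le cKd_B^2$;*

*(ii) $B$ and all its ancestors are skew, and $\Delta(B)\le cKd_B$;*

*(iii) $R$ is univariate, every level contains a skew box, and $\Delta(B)\le cKd_B$.*

**Proof.** Put $c=c_0/C$ and $\kappa=cK$, where $C\ge1$ serves for both Lemmas 3 and 4. The split boxes form an infinite, finitely branching tree, so they include a branch $Y$.

Suppose that $B$ is never split. Among $B$ and its ancestors other than $D$, let $A$ have the largest characteristic. When $Y_j$ is selected, one of these boxes belongs to the partition. Hence

$$R(Y_j;f)\le R(A;f)\quad\text{for all }j. \tag{5.3}$$

Note that $\Delta(A)\le\Delta(B)$ and $d_A\ge d_B$. In case (i), apply Lemma 4 and put $A'=A$. In case (ii), apply Lemma 3 with $A'=A$. In case (iii), apply Lemma 3 with any skew box $A'$ on the level of $A$.

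In each case we obtain $g\in F(c_0K)$ with $R(A';g)=R(A;f)$ and with a global minimizer in $(A')^\circ\setminus\operatorname{diag}A'$. Also $g^*\le f^*\le f(a_A)\le\max g$. The Proposition gives $R(A;f)<R(Y_j;f)$ for some $j$, contradicting (5.3). ∎

**Remark 2.** The geometric hypothesis of (iii) holds for bisection and trisection. It also holds whenever the diagonals of each level form a single broken line, as for the diagonal curves of [4]. Indeed, a vertex of $D$ lies in only one box of a level, so the line can visit it only at one of its two ends. Some vertex is therefore missed, and the box containing it is skew.

**Remark 3.** These splits cannot be avoided by stopping when the record exceeds the smallest characteristic by at most $\varepsilon$, a test we apply after each iteration. Suppose that $R$ is real-valued and that $R(Z_j;\mathbf v)\to v$ for constant functions along every branch, as in (6.1) of [1]. Then $\Gamma\subset(-\infty,v]$, and Step 2 of the Proposition gives $R(A';g)\le g^*$. By Lemmas 3 and 4, a box $B$ of Theorem 2 and its ancestors other than $D$ have characteristics at most $f^*-\Delta(B)$. So the test cannot succeed until all such boxes with $\Delta(B)>\varepsilon$ have been split.

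For univariate characteristics there is also a bound on the error after $k$ iterations that does not assume reliability.

**Theorem 3.** *Use bisection or trisection with any univariate characteristic. For all $K>0$ and $k\ge1$ there are $f\in F(K)$ and a run whose record after $k$ iterations is at least $f^*+cKk^{-1/N}$, where $c=c(N)>0$.*

**Proof.** Let $q$ be $2$ or $3$ according to the scheme, and let $\ell$ be the least integer with $q^{\ell-1}>k$. Let $t_i$ be the characteristic of a box of level $i$ for the zero function. Choose $j\in\{1,\ldots,\ell\}$ maximizing $t_j$.

Let $A$ be the box of level $j$ containing $z=(0,1,0,\ldots,0)$, with edges $h_1,\ldots,h_N$. Put

$$u(x)=\frac1{N-1}\sum_{i\ne2}\frac{x_i}{h_i}+\frac{1-x_2}{h_2},\qquad f(x)=\kappa d_j\,(u(x)-1)\,\chi(x_1).$$

Here $\chi$ is a fixed smooth function with $0\le\chi\le1$, $\chi(0)=1$ and $\chi=0$ on $[\frac12,1]$. We have $\|f\|\le C\kappa$, and we take $\kappa=K/C$.

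By (2.1), $u=1$ on $\operatorname{diag}A$, so $R(A;f)=t_j$. The function $f$ vanishes on the last child of $D$, which contains $q^{\ell-1}>k$ boxes of level $\ell$. At iterations $2,\ldots,k$, the partition therefore contains a box inside that child with characteristic at most $t_j$. Breaking ties against $A$, we leave $A$ unsplit.

Every trial point then lies outside $A^\circ$, or is a vertex of $A$ or of an ancestor of $A$. It differs from $z$ by (2.1). In either case $u\ge1/N$ there, so $f\ge-\kappa d_j(1-1/N)$. Since $f(z)=-\kappa d_j$, the error is at least $\kappa d_j/N$. Finally, $d_j\ge d_\ell\ge q^{-\ell/N}\ge(9k)^{-1/N}$. ∎

## 6. CONVERGENCE CONDITIONS AND EXACT ORDERS

Assign to every box a number $\omega(B)\in\{d_B,d_B^2\}$, with $\omega(B)=d_B$ for all skew boxes. Consider the characteristic

$$R_\omega(B;f)=\min\{f(a_B),f(b_B)\}-2K\omega(B). \tag{6.1}$$

It uses no derivatives. The treatment of non-skew boxes below is the argument of [9, Sect. 4.2], applied to an end of the diagonal.

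**Theorem 4.** *For any scheme and any $f\in F(K)$, the limit points of every run with (6.1) are exactly the global minimizers of $f$. Every split box satisfies $\Delta(B)<2K\omega(B)$.*

**Proof.** Let $B$ contain a global minimizer $x^*$. We claim that $R_\omega(B;f)<f^*$. If $\omega(B)=d_B$, this follows from $f(a_B)\le f^*+Kd_B$.

Otherwise $B$ is not skew. Each facet of $D$ through $x^*$ contains exactly one of $a_B,b_B$, and these facets are pairwise non-parallel. Hence one end $p$ of the diagonal lies on all of them. For each $i$, either $p_i=x_i^*$, or $0<x_i^*<1$ and $\partial f(x^*)/\partial x_i=0$. Thus $\nabla f(x^*)\cdot(p-x^*)=0$ and $f(p)\le f^*+Kd_B^2/2$. The claim follows.

Consequently every selected box has $R_\omega<f^*$, which implies $\Delta(B)<2K\omega(B)$. Each level is finite, so the diagonals of the selected boxes tend to zero. Therefore all limit points are global minimizers.

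The selected characteristics are at least $f^*-2K\omega(B)$, so they tend to $f^*$. A box with characteristic below $f^*$ thus cannot stay in the partition forever. Every box containing $x^*$ is eventually split, and $x^*$ is a limit point. ∎

We use three choices of $\omega$.

- $\omega_1(B)=d_B$ for all boxes. This characteristic is univariate.
- $\omega_2(B)=d_B$ for skew boxes and $d_B^2$ for the others.
- On the outward scheme, $\omega_3(B)=d_B$ on levels below $N$ and $d_B^2$ afterwards. This characteristic is also univariate.

In the next two corollaries $N$ and $K$ are fixed and $\varepsilon\to0$. The optimum is taken over characteristics reliable on $F(K)$.

**Corollary 1.** *The optimal worst-case number of $\varepsilon$-wasted iterations on $F(K)$ has the orders given in the table of Sect. 1. No scheme has order smaller than $\varepsilon^{-N/2}$.*

**Proof.** For the lower bounds take $f(x)=4\varepsilon x_2$, which lies in $F(cK)$ for small $\varepsilon$. All boxes have $\Delta(B)\le4\varepsilon$, and those inside $\{x_2>\frac14\}$ have $\Delta(B)>\varepsilon$.

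On the last level with $cKd_\ell^2\ge4\varepsilon$, Theorem 2(i) forces of order $\varepsilon^{-N/2}$ wasted iterations for any scheme. For bisection and trisection, consider the last level with $cKd_\ell\ge4\varepsilon$. Part (ii) applies to the boxes meeting $\{x_1=0,\ x_2=1\}$, whose number has order $\varepsilon^{-(N-2)}$. For a univariate characteristic, part (iii) applies to the whole level and gives order $\varepsilon^{-N}$.

For the upper bounds, Theorem 4 shows that a wasted iteration has $\omega(B)>\varepsilon/(2K)$. There are $O(\delta^{-N})$ boxes with $d_B>\delta$. Of these, $O(\delta^{-(N-2)})$ meet $E$ if $N\ge3$, and $O(\log(1/\delta))$ if $N=2$. Applying this to $\omega_1,\omega_2,\omega_3$ gives the stated orders. ∎

**Corollary 2.** *Let $f(x)=\kappa|x-x^*|^2$, where $x^*\in D$ and $\kappa=cK/(2\sqrt N)$, with $c$ from Theorem 2. For bisection and trisection, the optimal number of $\varepsilon$-wasted iterations on this function has order $\varepsilon^{-N/2}$ among univariate characteristics. If $N\ge3$ and $x^*\in E$, it has order $\varepsilon^{-(N-2)/2}$ among all diagonal characteristics. On the outward scheme, $R_{\omega_3}$ wastes $O(\log(1/\varepsilon))$ iterations.*

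**Proof.** We have $f\in F(cK)$. Take the last level with $cKd_\ell\ge4\varepsilon$. For small $\varepsilon$, its boxes meeting the shell $\{2\varepsilon\le f\le4\varepsilon\}$ satisfy $\varepsilon<\Delta(B)\le4\varepsilon$. The shell has volume of order $\varepsilon^{N/2}$ in $D$, so there are at least of order $\varepsilon^{-N/2}$ such boxes. Theorem 2(iii) applies to them. Counting in the same way within an $(N-2)$-dimensional face of $E$ through $x^*$, and using part (ii), gives the second lower bound.

Conversely, a box split by (6.1) lies within $O(\sqrt{\omega(B)})$ of $x^*$. On a level with diagonal $d$, this leaves $O(d^{-N/2})$ boxes with $\omega=d$, of which $O(d^{-(N-2)/2})$ meet $E$. It leaves $O(1)$ boxes with $\omega=d^2$. It remains to sum over the levels with $\omega>\varepsilon/(2K)$. ∎

The derivative-free rule (6.1) is in fact optimal, up to a constant factor, on each objective of sufficiently small norm. Let $n_\ell(R,f)$ be the number of boxes of levels at most $\ell$ split in a given run.

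**Corollary 3.** *Use bisection or trisection. Let $R$ be reliable on $F(K)$, and let $f\in F(cK)$, with $c$ from Theorem 2. For all runs and all $\ell$,*

$$n_\ell(R_{\omega_2},f)\le C\,n_\ell(R,f).$$

*If $R$ is univariate, the same holds with $\omega_1$ in place of $\omega_2$.*

**Proof.** We may assume $c\le1$. Choose $m=m(N)$ so that $d_{j+m}\le cd_j/2$ for all $j$. Let $B$ be split by (6.1) on a level at least $m$, and let $A$ be its ancestor $m$ levels higher. Then $\Delta(A)\le cKd_A$ if $\omega(B)=d_B$, and $\Delta(A)\le cKd_A^2$ otherwise. Ancestors of skew boxes are skew, since they meet $E$.

By Theorem 2, the run with $R$ splits $A$ unless $A$ contains a vertex of $D$. There are at most $2^N$ such exceptions per level. Thus

$$n_\ell(R_\omega,f)\le3^m\big(n_\ell(R,f)+2^N(\ell+1)+1\big).$$

Every run splits a whole branch, so $n_\ell(R,f)\ge\ell+1$, and the result follows. ∎

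**Remark 4.** On the outward scheme, one of the first $k$ iterations with $R_{\omega_3}$ selects a box with $d_B=O(k^{-1/N})$. For large $k$, the record at that moment is below $f^*+2Kd_B^2$. The error is therefore $O(Kk^{-2/N})$, the optimal order for arbitrary deterministic methods [5]. This should be compared with the lower bound $cKk^{-1/N}$ of Theorem 3.

## 7. CONCLUSION

We have determined how far the diagonal extension of one-dimensional methods using derivatives can be improved on the partitions of [1] and [3, 4]:

(i) the published convergence theorems do not cover boundary minimizers, for any values of the parameters;

(ii) among characteristics that converge on $F(K)$ however ties are broken, derivatives along the diagonal do not improve the order of the number of wasted iterations, which is $\varepsilon^{-N}$ for univariate characteristics and $\varepsilon^{-\max\{N/2,\,N-2\}}$ for general diagonal ones;

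(iii) the obstacle is the presence of skew boxes, and the outward scheme with characteristic (6.1) removes it and attains the order $\varepsilon^{-N/2}$.

We have not optimized the dependence of the constants on $N$. The lower bounds do not cover rules that use gradient components transversal to the diagonal, cuts that depend on the trial results, or boxes of unbounded aspect ratio.
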